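# Optimal Transition-Level Generalization Bounds for GFlowNets on Every State Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A GFlowNet trained on $n$ trajectories of length $H$ observes $T=nH$ transitions. Da Silva et al. (2025) proved a PAC-Bayesian bound meant to count these transitions as samples, but its remainder is of order $c=(\mathrm{KL}+\log(2/\delta))/n$ on every state graph. We determine the optimal remainder. Let $\psi(c)$ be the largest occupancy of an edge set that a trajectory avoids with probability at least $e^{-c}$. For bounded detailed balance losses, $c$ can be replaced by $\psi(c)$ for a network drawn from the posterior, and by the concave envelope of $\psi$ for the posterior-averaged risk, up to constants independent of the graph. No mixing, stationarity or reversibility is assumed. On every graph with trajectories of fixed length, and for every Markov sampling policy, the first bound is optimal among all remainders that are functions of $c$, and the second among concave ones. The resulting rates are $1/n$ for autoregressive generation, $1/T$ for graphs that forget their past, and $1/(n\log n)$ for set generation. We extend the bounds to adaptive sampling and to the KL divergence between the target and the sampler.

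## 1 Introduction

A generalization bound depends on how many independent observations the training set is worth. For sequential models this number is unclear: the data consist of trajectories, while the loss is evaluated on their many dependent steps.

Generative Flow Networks (GFlowNets; Bengio et al., 2021; 2023) raise this question directly. They are commonly trained by penalizing violations of detailed balance on observed edges, and they are expected to benefit from the way trajectories merge in the state graph. Da Silva et al. (2025) gave the first PAC-Bayesian bounds for these models. Their transition-level result (Theorem 5.4) is summarized in their Equation 4 as a remainder of order $(\log H)/T$. Its full statement, however, retains the entire remainder of the ordinary bound for $n$ independent trajectories. It therefore shows no gain from transitions on any graph.

Bounds for Markov chains do show a gain when the chain mixes quickly (Paulin, 2015; Karagulyan & Alquier, 2025; Zitouni et al., 2025). Typical GFlowNet trajectories do not mix. In set generation, for example, the first element chosen is still present at the end.

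We identify the quantity that governs the gain on every graph. Our contributions are:

1. We prove lower bounds, attained by actual GFlowNets, for every state graph, reward and sampling policy (Section 4).
2. We prove matching upper bounds, based on a new capacity inequality for arbitrary time-inhomogeneous Markov chains (Section 5.1).
3. We extend the averaged bound to adaptively chosen policies, a case left open by da Silva et al. (2025, Appendix E), and to the KL risk of their Theorem 5.2 (Section 5.2).
4. We compute the rate for three families of graphs. For set generation it is faster than $1/n$ by a sharp logarithmic factor (Section 6).

Sections 2 and 3 fix notation and summarize the results. Related work and all proofs are in the supplement.

## 2 Preliminaries

**Notations and terminology.** The state graph is a finite DAG with initial state $s_o$, edge set $E$ and terminal states $\mathcal X$. Every edge lies on a complete trajectory, and every complete trajectory has $H$ edges. Remark 5.4 treats variable lengths. We write $\tau=(Z_1,\dots,Z_H)$, where $Z_t=(S_{t-1},S_t)$ belongs to the $t$-th layer $E_t$ of $E$.

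A Markov sampling policy $p_E$ induces a law $p$ on trajectories. Its *occupancy measure* is the probability measure $\mu(e)=p(e\in\tau)/H$ on $E$. A trajectory *avoids* $A\subseteq E$ if it uses no edge of $A$, and *hits* $A$ otherwise.

**GFlowNets.** Fix a positive reward $R$ and a positive backward policy $p_B$. A parameter $\theta$ specifies a forward policy $p_F$ and a flow $F>0$ with $F|_{\mathcal X}=R$. The terminal law of $p_F$ is $p_T$, and the target is $\pi\propto R$. The detailed balance (DB) loss is

$$\ell_\theta(s,s')=\Big(\log\frac{F(s)p_F(s'|s)}{F(s')p_B(s|s')}\Big)^2 .$$

As in da Silva et al. (2025), we assume $\ell_\theta\le U$. For independent $\tau_1,\dots,\tau_n\sim p$, put

$$X_\theta(\tau)=\frac1H\sum_{t=1}^H\ell_\theta(Z_t),\qquad \hat{\mathcal L}(\theta)=\frac1n\sum_{i=1}^nX_\theta(\tau_i),\qquad \mathcal L(\theta)=\sum_e\mu(e)\ell_\theta(e).$$

Our upper bounds hold for any measurable family of edge losses with values in $[0,U]$.

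**PAC-Bayesian bounds.** For a prior $Q$ independent of the data and a posterior $P\ll Q$, define

$$c_P=\frac{\mathrm{KL}(P\|Q)+\log(2/\delta)}n,\qquad c_\theta=\frac{\log\frac{dP}{dQ}(\theta)+\log(2/\delta)}n .$$

We use the standard *change of measure* principle. Suppose $\mathbb Ee^{Y_\theta}\le1$ for each $\theta$. Then, with probability at least $1-\delta$, every $P$ satisfies $\mathbb E_PY_\theta\le \mathrm{KL}(P\|Q)+\log(1/\delta)$. Also, for any fixed rule mapping the data to $P$, we have $Y_\theta\le\log\frac{dP}{dQ}(\theta)+\log(1/\delta)$ with probability at least $1-\delta$ over the data and $\theta\sim P$ (Catoni, 2007; Rivasplata et al., 2020).

In this notation, Theorem 5.4 of da Silva et al. (2025) reads

$$\mathbb E_P\mathcal L\le\frac{\mathbb E_P\hat{\mathcal L}}\beta+\frac{U\,c_P}{2\beta(1-\beta)}+\frac{nc_P+\log H}{\beta T\lambda}+\frac{(e-2)\lambda K}{\beta T},\tag{1}$$

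where $\beta\in(0,1)$, $0<\lambda\le1/(2U)$, and $K$ is an assumed bound on the square of a martingale.

## 3 Overview of our results

**The capacity profile.** Define the *capacity* of an edge set by $\operatorname{cap}(A)=-\log p(\tau\text{ avoids }A)$, and let

$$\psi(c)=\max\{\mu(A):\operatorname{cap}(A)\le c\},\qquad \Psi(c)=\sup\{\mathbb E\mu(A):A\text{ random},\ \mathbb E\operatorname{cap}(A)\le c\}.$$

Thus $\Psi$ is the concave envelope of $\psi$. Both are nondecreasing and depend only on the graph and on $p_E$. Since $\mu(A)\le p(\tau\text{ hits }A)$,

$$\psi(c)\le\Psi(c)\le1-e^{-c}\le c,\qquad \Psi(\lambda c)\le\lambda\Psi(c)\quad(\lambda\ge1).\tag{2}$$

**Optimal generalization bounds.** Our main results imply that, for a universal constant $C$ and with high probability,

$$\mathbb E_P\mathcal L\le2\,\mathbb E_P\hat{\mathcal L}+CU\,\Psi(c_P),\qquad \mathcal L(\theta)\le2\hat{\mathcal L}(\theta)+CU\,\psi(Cc_\theta).$$

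A GFlowNet can fail to generalize by being unbalanced on edges that the data never touched. The bounds say that no other failure is worse, up to constants. The main difficulty is to turn a loss that is merely underrepresented in the data into an edge set that is avoided completely.

## 4 When do transitions not count as samples?

We first show that every pattern of DB losses occurs.

**Lemma 4.1.** *Every function $\ell:E\to[0,U]$ is the DB loss of some GFlowNet with the given $R$ and $p_B$.*

**Proposition 4.2** (Lower bound on every graph). *Fix the graph, $R$, $p_B$, $p_E$, $n$ and $\beta$. Suppose a function $g$ satisfies, for every family of GFlowNets with losses at most $U$, every prior and every $\delta\in(0,1)$,*

$$\mathbb E_P\mathcal L\le\beta^{-1}\mathbb E_P\hat{\mathcal L}+Ug(c_P)\quad\text{for all }P$$

*with probability at least $1-\delta$. Then $g(c)\ge\psi(c/2)$ for all $c>(\log4)/n$. If $g$ is concave, then $g(c)\ge\Psi(c)/2$ in the same range. The same conclusions hold for single-draw bounds with remainder $Ug(c_\theta)$.*

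This proposition uses the confidence term in $c_P$. For set generation, the complexity term alone forces the same obstruction. In this task the states are the subsets of $\{1,\dots,W\}$ of size at most $H$, and $p_E$ adds a uniformly random new element. We assume $W\ge2H$ and put $w=\log(W/H)$.

**Proposition 4.3** (Lower bound at fixed confidence). *Consider set generation and integers $1\le d\le n\le\frac12\binom WH$. There is a prior $Q$ on GFlowNets with losses at most $U$ such that every dataset admits a posterior $P$ with $\log(dP/dQ)\le d$, $\mathbb E_P\hat{\mathcal L}=0$, and*

$$P\Big(\mathcal L(\theta)\ge\frac{Ud}{16n\,(2+\log(2n)/w)}\Big)\ge\frac13 .$$

Taking $W=2H$ and $n$ polynomial in $H$ rules out a general remainder of order $Ud(\log H)/T$.

## 5 PAC-Bayesian bounds from the capacity profile

### 5.1 Transition-level bounds

**A capacity inequality.** The key estimate limits how much occupancy a change of the trajectory law can remove. Throughout, $C_0=10^6$.

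**Theorem 5.1.** *Let $\nu\ll p$ be any law on trajectories. Put $D=\mathrm{KL}(\nu\|p)$ and $f(e)=\nu(e\in\tau)/p(e\in\tau)$ on the support of $\mu$. Then*

$$\sum_e\mu(e)\,(1-f(e))_+^2\le C_0\Psi(D).\tag{3}$$

*Moreover, for every $\varepsilon\in(0,1)$,*

$$\mu(f<1-\varepsilon)\le32\varepsilon^{-2}\,\psi(10^5\varepsilon^{-4}D).\tag{4}$$

*If $16D\le\varepsilon^2$, the right side of (4) can be replaced by $\psi(16D/\varepsilon^2)$.*

**Posterior-averaged bounds.** Inequality (3) gives our improvement of (1).

**Theorem 5.2.** *With probability at least $1-\delta$, every posterior $P$ satisfies*

$$\mathbb E_P\mathcal L-\mathbb E_P\hat{\mathcal L}\le\sqrt{2C_0U\,\Psi(c_P)\,\mathbb E_P\mathcal L}.\tag{5}$$

*For each $\beta\in(0,1)$, with probability at least $1-\delta$, every posterior $P$ satisfies*

$$\mathbb E_P\mathcal L\le\frac{\mathbb E_P\hat{\mathcal L}}\beta+\frac U{2\beta(1-\beta)}\min\{c_P,\ 2C_0\Psi(c_P)\}.\tag{6}$$

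The first entry of the minimum is the linear bound of McAllester (2013). Including it makes (6) smaller than (1) for every choice of parameters. The second entry is new, and it can be smaller by a factor of order $H$. By Proposition 4.2, no concave remainder improves on it by more than a constant factor, at fixed $\beta$, on any graph. This includes every remainder obtained by multiplying $c_P/H$ by a mixing time or an inverse spectral gap.

**Single-draw bounds.** For one network drawn from the posterior, the concave envelope is unnecessary.

**Theorem 5.3.** *Fix a rule mapping the data to a posterior $P$. With probability at least $1-\delta$ over the data and $\theta\sim P$, for all $\beta\in(0,1)$ and $\varepsilon=1-\beta$,*

$$\mathcal L(\theta)\le\frac{\hat{\mathcal L}(\theta)}\beta+32U\varepsilon^{-2}\,\psi(2\cdot10^5\varepsilon^{-4}c_\theta).$$

*If $32c_\theta\le\varepsilon^2$, the last term can be replaced by $U\psi(32c_\theta/\varepsilon^2)$.*

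At fixed $\beta$, this matches Proposition 4.2 up to constant factors inside and outside $\psi$.

**Remark 5.4** (Variable lengths). The upper bounds use only that $(Z_t)$ is a finite Markov chain. If lengths vary up to $t_m$, set $H=t_m!$ and let $Z_t$ record $t$, the length $|\tau|$, and transition number $\lceil t|\tau|/H\rceil$. This is a Markov chain, because conditioning on the length preserves the Markov property. Its average loss is $|\tau|^{-1}\sum_{e\in\tau}\ell_\theta(e)$. Theorems 5.2 and 5.3 therefore apply to the expectation of this loss, with the profile of the new chain.

### 5.2 Adaptive sampling and distributional error

**Adaptive policies.** Suppose $\tau_i$ is drawn from a Markov policy chosen using the past, as in on-policy or $\epsilon$-greedy training. Let $\mu_i$, $\operatorname{cap}_i$ and $\mathcal L_i$ refer to that policy.

**Corollary 5.5.** *Fix $\kappa>0$ and $\beta\in(0,1)$, and let $\eta_i=\max_A\{\mu_i(A)-\kappa\operatorname{cap}_i(A)\}$. With probability at least $1-\delta$, for all $n$ and all $P$,*

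$$\mathbb E_P\frac1n\sum_{i\le n}\mathcal L_i\le\frac{\mathbb E_P\hat{\mathcal L}}\beta+\frac{C_0U}{4\beta(1-\beta)}\Big(\kappa c_P+\frac1n\sum_{i\le n}\eta_i\Big).$$

**KL risk.** Theorem 5.2 of da Silva et al. (2025) samples trajectories from $p(\tau)=\pi(x)p_B(\tau|x)$, which is a Markov law. It uses policies satisfying $p_F\ge e^{-\Gamma}$ on every edge. For an $\alpha$-mixture with the uniform policy, one can take $\Gamma=\log(\max_s|\mathrm{Ch}(s)|/\alpha)$, where $\mathrm{Ch}(s)$ is the set of children of $s$.

**Corollary 5.6.** *In this setting, let $\hat{\mathcal K}(\theta)=\frac1n\sum_i\log\frac{p(\tau_i)}{p_F(\tau_i)}$. For each $\beta\in(0,1)$, with probability at least $1-\delta$, every $P$ satisfies*

$$\mathbb E_P\mathrm{KL}(\pi\|p_T)\le\frac{\mathbb E_P\hat{\mathcal K}}{\beta^2}+\frac{(1+\Gamma/2)c_P+C_0\Gamma H\,\Psi(c_P)}{\beta^2(1-\beta)} .$$

The earlier remainder is $\Gamma H$ minus the entropy of $p$, multiplied by a term of order at least $\sqrt{c_P}$. Ours is $O(c_P+\Gamma H\Psi(c_P))$, at the price of the factor $\beta^{-2}$ and without the entropy correction.

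## 6 The profiles of three families of state graphs

**Autoregressive generation.** On a tree, transitions bring no gain.

**Proposition 6.1.** *For strings of length $H$ over $q\ge2$ letters with the uniform policy, $c/8\le\psi(c)\le\Psi(c)\le c$ whenever $2q^{-\lceil H/2\rceil}\le c\le1$.*

**Graphs that forget.** The classical hitting estimate for expander walks gives the opposite extreme.

**Proposition 6.2.** *Suppose that, for every $t$, any function of $Z_t$ and any function of $Z_{t+k}$ have correlation at most $\rho\in[0,1)$. Then $\Psi(c)\le kc/((1-\rho)H)$.*

At fixed $\beta$, the remainder in (6) is then of order $\frac{Uk}{1-\rho}\cdot\frac{\mathrm{KL}(P\|Q)+\log(2/\delta)}T$. It can be small even when $\mathrm{KL}(P\|Q)\gg n$. On these graphs, the remainder in Corollary 5.6 does not grow with $H$.

**Set generation.** Here trajectories never forget, but they leave rare edge sets quickly.

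**Theorem 6.3.** *For set generation with $W\ge2H$ and $w=\log(W/H)$,*

$$\frac1{24}\cdot\frac c{1+\log(1/c)/w}\le\psi(c)\le136\cdot\frac c{1+\log(1/c)/w}.$$

*The upper bound holds for $0<c\le1$, and the lower bound for $2/\binom WH\le c\le1$.*

Fix $\delta$ and $W/H$, and suppose $\log(dP/dQ)\le d$ with $1\le d\le\sqrt n$. Theorem 5.3 then gives

$$\mathcal L(\theta)\le2\hat{\mathcal L}(\theta)+O\Big(\frac{Ud}{n\log n}\Big).$$

Proposition 4.3 shows that this is sharp for $n\le\frac12\binom WH$. On the other hand, $\Psi(c)\ge c\,\psi(1)\ge c/24$ for $c\le1$. By Proposition 4.2, no bound with a concave remainder can detect this gain.

## 7 Conclusions

**Discussion.** The capacity profile determines the optimal transition-level remainder on every state graph. At fixed confidence and complexity, $n$ trajectories are worth order $n$ samples on trees, $n\log n$ samples in set generation, and $nH$ samples on graphs with bounded memory.

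**Future works and limitations.** The constant $C_0$ is too large for numerical certificates on current benchmarks, and losses must be bounded. Optimality on a general graph refers to remainders that are functions of $c_P$ or $c_\theta$, at fixed $\beta$. Bounds that separate complexity from confidence, or exploit a particular architecture, may be smaller. Corollary 5.5 does not cover non-Markov sampling from a replay buffer.

---

# Supplementary material

## A Background and related works

**GFlowNets.** The closest work is da Silva et al. (2025), whose setting we adopt. Krichel et al. (2024) formalize generalization for trajectory balance. Hu et al. (2026) bound the sampling error by the *population* balance loss under a coverage condition, so their bounds can be applied after ours. For autoregressive models, Xu et al. (2026) prove fast rates in joint KL with a linear dependence on $H$. Corollary 5.6 has this dependence on trees and removes it on graphs that forget.

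**Learning from Markov data.** Paulin (2015), Karagulyan & Alquier (2025), Zitouni et al. (2025) and Kavian et al. (2026) measure dependence by mixing times or spectral gaps. For reversible processes, Guillin et al. (2009) characterize deviation bounds by transport-information inequalities. Theorem 5.1 plays a similar role here.

**Sources of the techniques.** Deducing functional inequalities from capacities of level sets goes back to Maz'ya (2011). Benjamini et al. (1995) relate hitting probabilities to capacity, and Hermon (2023) relates relaxation times to hitting times. Impagliazzo & Kabanets (2010) derive Chernoff bounds from hitting estimates. Lemma B.1 is the iterated conditional expectation argument of Rota (1962). The tail bound in Appendix C.4 uses the conditioning argument of Csiszár (1984); rate functions are used similarly in PAC-Bayes by Casado et al. (2024). The supermartingale step in Corollary 5.5 follows Chugg et al. (2023), and Proposition 6.2 follows Alon et al. (1995). To our knowledge, Theorem 5.1 and the resulting characterization for arbitrary inhomogeneous chains are new.

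## B Lemmata

Expectations of functions of a trajectory, and the $L^2$ norm $\|\cdot\|$, refer to $p$ unless stated otherwise.

**Lemma B.1** (Maximal inequality). *For any function $Y$ of the trajectory, $\bar Y=\max_t|\mathbb E[Y|Z_t]|$ satisfies $\|\bar Y\|\le4\|Y\|$ and $p(\bar Y\ge r)\le4\|Y\|^2/r^2$.*

*Proof.* Let $Y^*=\max_t|\mathbb E[Y|Z_t,\dots,Z_H]|$. Doob's inequality gives $\|Y^*\|\le2\|Y\|$. By the Markov property,

$$|\mathbb E[Y|Z_t]|=\big|\mathbb E\big[\mathbb E[Y|Z_t,\dots,Z_H]\,\big|\,Z_1,\dots,Z_t\big]\big|\le\mathbb E[Y^*|Z_1,\dots,Z_t].$$

Apply Doob's strong and weak $L^2$ inequalities to the last martingale. ∎

**Lemma B.2** (Gluing). *Let $A_1,\dots,A_N$ be disjoint edge sets.*

*(i) Draw $\tau\sim\nu\ll p$, and let $A'$ be the union of those $A_j$ that $\tau$ avoids. Then*

$$\mathbb E\mu(A')=\sum_j\mu(A_j)\,\nu(\tau\text{ avoids }A_j),\qquad\mathbb E\operatorname{cap}(A')\le\mathrm{KL}(\nu\|p)+N\log2 .$$

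*(ii) If $h_j=p(\tau\text{ hits }A_j)\le3/4$ for all $j$, then $\sum_j\mu(A_j)\le4\Psi(2\sum_jh_j)$.*

*Proof.* (i) The identity follows from disjointness. Let $J(\tau)$ be the set of indices avoided, with laws $\nu_J$ and $p_J$. Every trajectory with index set $J$ avoids $\bigcup_{j\in J}A_j$, so $\operatorname{cap}(A')\le-\log p_J(J)$. The $\nu$-expectation of the right side is $\mathrm{KL}(\nu_J\|p_J)$ plus the entropy of $\nu_J$. These are at most $\mathrm{KL}(\nu\|p)$ and $N\log2$.

(ii) Put $h=\sum_jh_j$. If $h\le3/4$, the union has capacity at most $-\log(1-h)\le2h$, and the claim follows.

Otherwise, start from singleton groups of indices, and merge two groups whenever their combined $h_j$ sum to at most $3/4$. This ends with $N'\ge2$ groups, any two of which have total above $3/4$. Hence $N'<8h/3$. The union of each group is avoided with $p$-probability at least $1/4$. Part (i) with $\nu=p$ gives $\frac14\sum_j\mu(A_j)\le\Psi(N'\log2)\le\Psi(2h)$. ∎

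For the next two lemmas, let $\nu\ll p$ be a Markov law, with $D$ and $f$ as in Theorem 5.1. Put $\xi_t=\sqrt{f(Z_t)}$. For $a\le b$, let $K_{ab}$ be the KL divergence between the laws of $(Z_a,\dots,Z_b)$ under $\nu$ and $p$, and set

$$\omega(a,b)=2K_{ab}-K_{aa}-K_{bb}\ge0 .$$

The chain rule gives $K_{ab}=K_{aa}+\sum_{t=a}^{b-1}(K_{t,t+1}-K_{tt})$. Consequently,

$$\omega(a,b)=\sum_{t=a}^{b-1}\omega(t,t+1),\qquad\omega(1,H)\le2D.\tag{7}$$

We also use $\sum_x(\sqrt{q(x)}-\sqrt{q'(x)})^2\le\mathrm{KL}(q\|q')$ for probability vectors $q,q'$. In particular, $\|\xi_t-1\|^2\le D$.

**Lemma B.3** (Blocks). *Given $r_1,\dots,r_H\in[0,D]$, there is a partition of $\{1,\dots,H\}$ into intervals $I_j=[a_j,b_j]$ with $\omega(a_j,b_j)\le r_{b_j}$ and $\sum_jr_{b_j}\le3D$.*

*Proof.* Start with $b=H$, choose the least $a$ with $\omega(a,b)\le r_b$, and continue from $b=a-1$. Every block with $a>1$ has $r_b<\omega(a-1,b)$. By (7), these blocks contribute at most $2D$ in total. The remaining block contributes at most $D$. ∎

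**Lemma B.4** (Persistence). *For $a\le b$ and $s>0$, we have $\|\xi_a-\xi_b\|^2\le2\omega(a,b)$ and*

$$\sqrt{\nu(\xi_t>s\text{ for all }t\in[a,b])}\ge\|(\xi_b-s)_+\|-9\sqrt{\omega(a,b)}.\tag{8}$$

*Proof.* Let $\zeta\ge0$ be the square root of the density of $(Z_a,\dots,Z_b)$ under $\nu$ with respect to $p$. Put $\Delta_a=\|\zeta-\xi_a\|$ and $\Delta_b=\|\zeta-\xi_b\|$.

The KL divergence from the law with density $\zeta^2$ to the law with density $\xi_a^2$ is $K_{ab}-K_{aa}$. Hence $\Delta_a^2\le K_{ab}-K_{aa}$, and likewise $\Delta_b^2\le K_{ab}-K_{bb}$. Thus $\Delta_a^2+\Delta_b^2\le\omega(a,b)$, which proves the first claim.

By the Markov property, $M_t=\mathbb E[\xi_b|Z_t]$ is a martingale on $[a,b]$. Since $M_a$ is the best approximation of $\xi_b=M_b$ by a function of $Z_a$, we have $\|M_b-M_a\|\le\Delta_a+\Delta_b$. Jensen's inequality gives

$$\xi_t\ge\mathbb E[\zeta|Z_t]=M_t+\mathbb E[\zeta-\xi_b|Z_t].$$

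Therefore $m=\min_{a\le t\le b}\xi_t$ satisfies

$$0\le\xi_b-m\le|M_b-M_a|+\max_t|M_t-M_a|+\max_t|\mathbb E[\zeta-\xi_b|Z_t]| .$$

Doob's inequality and Lemma B.1 yield $\|\xi_b-m\|\le3(\Delta_a+\Delta_b)+4\Delta_b$. Finally,

$$\sqrt{\nu(m>s)}=\|\zeta\mathbf 1_{m>s}\|\ge\|\xi_b\mathbf 1_{m>s}\|-\Delta_b\ge\|(m-s)_+\|-\Delta_b\ge\|(\xi_b-s)_+\|-3\Delta_a-8\Delta_b ,$$

and $3\Delta_a+8\Delta_b\le\sqrt{73\,\omega(a,b)}$. ∎

In set generation, the *cone* of a set $B$ consists of the edges whose head contains $B$.

**Lemma B.5** (Cones). *The cone of any $k$-set has hitting probability $h_k=\binom Hk/\binom Wk$ and an occupancy $\mu_k$ depending only on $k$. For $1/\binom WH\le h\le1/2$, there are integers $k,N\ge1$ with*

$$Nh_k\le h,\qquad N\mu_k\ge\frac h{2(2+\log(1/h)/w)} .$$

*Proof.* We have $p(B\subseteq S_t)=\binom tk/\binom Wk$. Taking $t=H$ gives $h_k$, and averaging over $t$ gives $\mu_k=\binom{H+1}{k+1}/(H\binom Wk)\ge h_k/(k+1)$.

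Take the least $k$ with $h_k\le h$, and let $N=\lfloor h/h_k\rfloor$. Then $h/2\le Nh_k\le h$. Also $h<h_{k-1}\le e^{-w(k-1)}$, so $k+1\le2+\log(1/h)/w$. ∎

## C Proofs

### C.1 Proof of Lemma 4.1 and Proposition 4.2

Starting from $F=R$ on $\mathcal X$, define backwards

$$F(s)=\sum_{s'\in\mathrm{Ch}(s)}e^{\sqrt{\ell(s,s')}}F(s')p_B(s|s'),\qquad p_F(s'|s)=\frac{e^{\sqrt{\ell(s,s')}}F(s')p_B(s|s')}{F(s)} .$$

This is a GFlowNet with DB loss $\ell$, which proves the lemma.

For the proposition, take an edge set $A$ of finite capacity. Let $P=Q$ be the point mass at a GFlowNet with loss $U\mathbf 1_A$. Its risk is $U\mu(A)$, and its empirical risk vanishes with probability $e^{-n\operatorname{cap}(A)}$.

For $x>\operatorname{cap}(A)+(\log2)/n$, choose $\delta=2e^{-nx}$. Then $c_P=c_\theta=x$, and the event $\{\hat{\mathcal L}=0\}$ has probability greater than $\delta$. The assumed bound holds somewhere on this event, so $g(x)\ge\mu(A)$. This gives $g(c)\ge\psi(c/2)$ for $c>(\log4)/n$.

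If $g$ is concave and $A$ is random with $\mathbb E\operatorname{cap}(A)\le c/2$, Jensen's inequality gives

$$g(c)\ge\mathbb E\,g\big(\operatorname{cap}(A)+c-\mathbb E\operatorname{cap}(A)\big)\ge\mathbb E\mu(A).$$

Hence $g(c)\ge\Psi(c/2)\ge\Psi(c)/2$. ∎

### C.2 Proof of Proposition 4.3

Apply Lemma B.5 with $h=1/(2n)$. Under $Q$, draw $dN$ independent uniform $k$-sets, and take a GFlowNet with loss $U\mathbf 1_A$, where $A$ is the union of their cones.

For any dataset, a uniform $k$-set lies in some observed terminal set with probability at most $nh_k\le1/2$. Let $P$ be $Q$ conditioned on this happening for none of the $dN$ sets. Then $\hat{\mathcal L}=0$ under $P$, and

$$\log\frac{dP}{dQ}\le-dN\log(1-nh_k)\le2dNnh_k\le d .$$

Under $P$ the sets remain i.i.d. An edge $e$ lies in one given cone with probability $x_e\le2h_k$, and $\sum_e\mu(e)x_e=\mu_k$. Since $dNx_e\le1$, we have $P(e\in A)=1-(1-x_e)^{dN}\ge dNx_e/2$.

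Thus $\mathbb E_P\mu(A)\ge dN\mu_k/2$, while $\mu(A)\le dN\mu_k$ always. It follows that $\mu(A)\ge dN\mu_k/4$ with probability at least $1/3$. Lemma B.5 completes the proof. ∎

### C.3 Proof of Theorem 5.1

**Reduction to Markov laws.** Let $\nu'$ be the Markov chain with the same laws of consecutive pairs as $\nu$. It has the same $f$. Since $\log(\nu'/p)$ is a sum of functions of consecutive pairs, $\mathrm{KL}(\nu\|p)=\mathrm{KL}(\nu\|\nu')+\mathrm{KL}(\nu'\|p)$. As $\psi$ and $\Psi$ are nondecreasing, we may assume that $\nu$ is Markov.

**Decomposition.** We separate the moderate values of $f$ from the large ones. Define

$$y_t=\tfrac14\min\{\xi_t^2,4\},\qquad v_t=\operatorname{Var}(y_t),\qquad u_t=\|(\xi_t-\sqrt2)_+\|^2 .$$

The variable $y_t\in[0,1]$ is a 1-Lipschitz function of $\xi_t$. Since $\|\xi_t-1\|^2\le D$ and $\|\xi_t\|=1$, we have $v_t\le D$ and $u_t\le\min\{1,D\}$.

For $x\ge0$ we have $(x^2-4)_+\le2(x-\sqrt2)_+^2$, because $2(x-\sqrt2)^2-(x^2-4)=(x-2\sqrt2)^2$. Hence $\mathbb E(1-4y_t)=\mathbb E(\xi_t^2-4)_+\in[0,2u_t]$, and

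$$\mathbb E(1-f(Z_t))_+^2\le\mathbb E(1-4y_t)^2\le16v_t+4u_t^2.\tag{9}$$

**Moderate values.** Apply Lemma B.3 with $r_t=v_t/20$, so that $\sum_jv_{b_j}\le60D$. Fix a block $I_j=[a,b]$ and write $v=v_b$. For $t\in I_j$, Lemma B.4 gives $\|y_t-y_b\|^2\le v/10$. Hence $v_t\le(1+10^{-1/2})^2v\le2v$.

Consider the martingale $M_t=\mathbb E[y_b|Z_t]\in[0,1]$ on $[a,b]$, and write $M_t(e)$ for its value when $Z_t=e$. It satisfies

$$\|M_b-M_a\|^2\le\|y_b-y_a\|^2\le v/10,\qquad\operatorname{Var}(M_t)\ge\operatorname{Var}(M_a)\ge9v/10 .$$

Let $m$ be a median of $M_a$. Draw independently a uniform sign $\sigma$ and a uniform $V\in[0,1]$. If $V\le2v/5$, let $A_j$ be empty. Otherwise, let

$$A_j=\bigcup_{t\in I_j}\{e\in E_t:\sigma(M_t(e)-m)>\sqrt V\}.$$

Let $h_j=p(\tau\text{ hits }A_j)$, a function of $(\sigma,V)$. We need three properties.

1. *The set can always be avoided.* To hit $A_j$, a trajectory must have $\sigma(M_a-m)>0$ or $\max_t|M_t-M_a|>\sqrt V$. When $V>2v/5$, Kolmogorov's maximal inequality gives $h_j\le\frac12+\frac v{10V}\le\frac34$.

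2. *Its mean hitting probability is small.* Since $|\mathbb EM_a-m|^2\le\operatorname{Var}(M_a)\le v$, Doob's inequality gives
$$\mathbb E_{\sigma,V}h_j\le\mathbb E\max_t(M_t-m)^2\le4\,\mathbb E(M_b-m)^2\le8v .$$

3. *Its mean occupancy is large.* An edge $e\in E_t$ is included with probability $\frac12\big((M_t(e)-m)^2-2v/5\big)_+$. Therefore
$$\mathbb E_{\sigma,V}\,p(Z_t\in A_j)\ge\tfrac12\big(\tfrac9{10}-\tfrac25\big)v=\tfrac v4\ge\tfrac{v_t}8 .$$

Sets from different blocks are disjoint. Lemma B.2(ii), Jensen's inequality and (2) now give

$$\frac1{8H}\sum_tv_t\le\mathbb E\sum_j\mu(A_j)\le4\Psi\Big(16\sum_jv_{b_j}\Big)\le3840\,\Psi(D).\tag{10}$$

**Large values.** Apply Lemma B.3 afresh with $r_t=u_t/324$, so that $\sum_ju_{b_j}\le972D$. Fix a block $I_j=[a,b]$ and write $u=u_b$. For $t\in I_j$, Lemma B.4 gives $\sqrt{u_t}\le(1+\sqrt2/18)\sqrt u$, and hence $u_t^2\le2u^2$.

Let $A_j$ consist of the edges of this block with $f\le2$. Markov's inequality gives $\mu(A_j)\ge|I_j|/(2H)$. Inequality (8) with $s=\sqrt2$ gives $\nu(\tau\text{ avoids }A_j)\ge u/4$.

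Retain each block independently with probability $u_{b_j}$, and apply Lemma B.2(i) to the retained sets. The expected number of retained blocks is at most $972D$. Averaging and using the concavity of $\Psi$,

$$\frac1{16H}\sum_tu_t^2\le\sum_ju_{b_j}\cdot\frac{|I_j|}{2H}\cdot\frac{u_{b_j}}4\le\Psi(D+972D\log2)\le675\,\Psi(D).\tag{11}$$

Averaging (9) over $t$ and inserting (10) and (11) proves (3), with constant $128\cdot3840+64\cdot675=534720\le C_0$.

**Proof of (4).** Let $A=\{f<1-\varepsilon\}$.

Suppose first that $16D\le\varepsilon^2$, and put $Y=(1-d\nu/dp)_+$. Since $x\log x-x+1\ge(1-x)_+^2/2$, we have $\|Y\|^2\le2D$. Also $1-f(Z_t)\le\mathbb E[Y|Z_t]$. Lemma B.1 gives $p(\tau\text{ hits }A)\le8D/\varepsilon^2\le1/2$. Therefore $\operatorname{cap}(A)\le16D/\varepsilon^2$, which proves the last claim of the theorem, and (4) in this case.

Suppose now that $16D>\varepsilon^2$. Lemma B.3 with $r_t=(\varepsilon/36)^2$ gives $N\le3888D/\varepsilon^2$ blocks. Let $A_j$ be the part of $A$ in block $j$. For $s=\sqrt{1-\varepsilon}$ we have $\|(\xi_b-s)_+\|\ge1-s\ge\varepsilon/2$. By (8),

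$$\nu(\tau\text{ avoids }A_j)\ge\gamma:=\varepsilon^2/16 .$$

Lemma B.2(i) yields a random $A'\subseteq A$ with $\mathbb E\mu(A')\ge\gamma\mu(A)$ and $\mathbb E\operatorname{cap}(A')\le2700D/\varepsilon^2$. By Markov's inequality, $\operatorname{cap}(A')>10^5D/\varepsilon^4$ with probability at most $\gamma/2$. Hence

$$\gamma\mu(A)\le\psi(10^5D/\varepsilon^4)+\tfrac\gamma2\mu(A),$$

which is (4). ∎

### C.4 Proof of Theorems 5.2 and 5.3

**An exponential moment.** Fix $\theta$, and define the nonincreasing function

$$J_\theta(x)=\min\{\mathrm{KL}(\nu\|p):\mathbb E_\nu X_\theta\le x\}.$$

Put $D_\theta=J_\theta(\hat{\mathcal L}(\theta))$. This is finite because the empirical law is feasible, and the minimum is attained by compactness.

We claim that $\Pr(nD_\theta\ge r)\le e^{-r}$. As $\hat{\mathcal L}$ takes finitely many values, this event, if it has positive probability, equals $\{\hat{\mathcal L}\le x\}$ for some $x$ with $nJ_\theta(x)\ge r$. Condition the sample on the event, and let $\bar\nu$ be the common law of each trajectory. Then $\mathbb E_{\bar\nu}X_\theta\le x$. Superadditivity of KL with respect to a product measure gives

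$$r\le n\,\mathrm{KL}(\bar\nu\|p)\le-\log\Pr(\hat{\mathcal L}\le x).$$

The claim follows, and with it $\mathbb Ee^{nD_\theta/2}\le2$. By change of measure, each of the following holds with probability at least $1-\delta$:

$$\mathbb E_PD_\theta\le2c_P\ \text{ for all }P,\qquad\qquad D_\theta\le2c_\theta\ \text{ for }\theta\sim P.\tag{12}$$

**Theorem 5.2.** For any $\nu\ll p$, Cauchy–Schwarz, the bound $\ell_\theta^2\le U\ell_\theta$, and (3) give

$$\mathcal L(\theta)-\mathbb E_\nu X_\theta\le\sum_e\mu(e)\ell_\theta(e)(1-f(e))_+\le\sqrt{C_0U\mathcal L(\theta)\,\Psi(\mathrm{KL}(\nu\|p))}.\tag{13}$$

Take the minimizer defining $D_\theta$ and average over $P$. Cauchy–Schwarz and Jensen bound the averaged right side by $\sqrt{C_0U\,\mathbb E_P\mathcal L\cdot\Psi(\mathbb E_PD_\theta)}$. Now (12) and (2) prove (5).

Replacing $\delta$ by $\delta/2$ at most doubles $c_P$. By (5), (2) and the AM–GM inequality, with probability at least $1-\delta/2$,

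$$\beta\,\mathbb E_P\mathcal L\le\mathbb E_P\hat{\mathcal L}+\frac{C_0U\Psi(c_P)}{1-\beta}.\tag{14}$$

For $\lambda=2(1-\beta)/U$, we also have $\log\mathbb Ee^{-\lambda X_\theta}\le-\lambda\mathcal L+\lambda^2U\mathcal L/2=-\beta\lambda\mathcal L$. Change of measure gives $\beta\mathbb E_P\mathcal L\le\mathbb E_P\hat{\mathcal L}+c_P/\lambda$ with probability at least $1-\delta/2$. A union bound proves (6).

**Theorem 5.3.** The minimizer defining $D_\theta$ satisfies $\sum_e\mu(e)f(e)\ell_\theta(e)\le\hat{\mathcal L}(\theta)$. Splitting the edges according to whether $f\ge\beta$ gives

$$\mathcal L(\theta)\le\hat{\mathcal L}(\theta)/\beta+U\mu(f<\beta).$$

Apply Theorem 5.1 and the second part of (12). ∎

### C.5 Proof of Corollaries 5.5 and 5.6

**Corollary 5.5.** Put $C=C_0U/(4(1-\beta))$, and let $p_i$ be the conditional law of $\tau_i$ given the past. Its profile satisfies $\Psi_i(x)\le\kappa x+\eta_i$. By (13) and AM–GM, every $\nu\ll p_i$ satisfies

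$$\beta\mathcal L_i(\theta)-\mathbb E_\nu X_\theta-C\eta_i\le C\kappa\,\mathrm{KL}(\nu\|p_i).$$

The Gibbs variational formula shows that $Y_{i,\theta}=(\beta\mathcal L_i(\theta)-X_\theta(\tau_i)-C\eta_i)/(C\kappa)$ has conditional exponential moment at most one. Thus $\mathbb E_Q\exp(\sum_{i\le n}Y_{i,\theta})$ is a nonnegative supermartingale starting at one. By Ville's inequality, it stays below $1/\delta$ for all $n$ with probability at least $1-\delta$. The Donsker–Varadhan inequality gives the result.

**Corollary 5.6.** For an edge $(s,s')$, put $x=\log(p_E(s'|s)/p_F(s'|s))\le\Gamma$. Use the edge loss

$$\ell_\theta(s,s')=\mathrm{KL}(p_E(\cdot|s)\|p_F(\cdot|s))\in[0,\Gamma].$$

The chain rule and data processing give $\mathrm{KL}(\pi\|p_T)\le H\mathcal L(\theta)$.

Let $\phi(x)=e^{-x}-1+x$, so that $\mathbb E[\phi(x)|s]=\mathbb E[x|s]=\ell_\theta$. For $\lambda\in[0,1]$ and $x\le\Gamma$,

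$$\phi(\lambda x)\le\lambda^2(1+\Gamma/2)\phi(x).$$

For $x\le0$ this follows from the power series. For $x\ge0$ it follows from $x^2/(2+x)\le\phi(x)\le x^2/2$.

Taking $\lambda=(1-\beta)/(1+\Gamma/2)$ gives $\mathbb E[e^{-\lambda x}|s]\le e^{-\beta\lambda\ell_\theta}$. Iterating over all transitions, $\mathbb E\exp(n\lambda(\beta H\hat{\mathcal L}-\hat{\mathcal K}))\le1$. Hence, with probability at least $1-\delta/2$,

$$\beta H\,\mathbb E_P\hat{\mathcal L}\le\mathbb E_P\hat{\mathcal K}+c_P/\lambda .$$

Combine this with (14) for $U=\Gamma$. ∎

### C.6 Proof of Propositions 6.1 and 6.2

**Proposition 6.1.** Put $k=\lceil H/2\rceil$ and choose $\lfloor cq^k/2\rfloor$ strings of length $k$. Let $A$ contain the edges whose head has one of these strings as a prefix. Its hitting probability $h$ lies in $[c/4,c/2]$. Hence $\operatorname{cap}(A)\le c$ and $\mu(A)=h(H-k+1)/H\ge c/8$. The upper bound is (2).

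**Proposition 6.2.** Given $A$, choose a residue class $t_1<\dots<t_N$ modulo $k$ for which $m_i=p(Z_{t_i}\in A)$ satisfy $\sum_im_i\ge H\mu(A)/k$.

Let $\mathsf T_i$ map functions of $Z_{t_{i+1}}$ to their conditional expectations given $Z_{t_i}$, and let $\Pi_i$ be multiplication by $\mathbf 1\{Z_{t_i}\notin A\}$. The operator $\mathsf T_i-(1-\rho)\mathbb E$ has norm at most $\rho$, as one sees separately on constants and on mean-zero functions. Therefore

$$\|\Pi_i\mathsf T_i\Pi_{i+1}\|\le\rho+(1-\rho)\sqrt{(1-m_i)(1-m_{i+1})}\le e^{-(1-\rho)(m_i+m_{i+1})/2}.$$

The probability of avoiding $A$ is at most the product of these norms times $\sqrt{(1-m_1)(1-m_N)}$. Thus $\operatorname{cap}(A)\ge(1-\rho)\sum_im_i\ge(1-\rho)H\mu(A)/k$. Averaging over random sets proves the claim. ∎

### C.7 Proof of Theorem 6.3

**Lower bound.** Apply Lemma B.5 with $h=c/2$, and let $A$ be the union of $N$ independent uniform cones. Its hitting probability is at most $c/2$, so $\operatorname{cap}(A)\le c$. As in Appendix C.2, $\mathbb E\mu(A)\ge N\mu_k/2$. Since $w\ge\log2$,

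$$\psi(c)\ge\frac c{8(2+\log(2/c)/w)}\ge\frac c{24(1+\log(1/c)/w)} .$$

**Known facts about slices.** Consider functions on the $t$-subsets of $\{1,\dots,W\}$ with the uniform measure, where $1\le t\le W/2$. Let $\mathsf L$ be the generator that applies each transposition at rate $1/W$. For $1\le s\le t$, let $\mathsf Tg=\mathbb E[g(S_t)|S_s]$. We use three results.

- The operators $-\mathsf L$ and $\mathsf T^*\mathsf T$ are diagonal in the Johnson decomposition, with components $j=0,\dots,t$ (Delsarte, 1973; see also Filmus, 2016). Their eigenvalues are respectively
$$\frac{j(W+1-j)}W\le j\qquad\text{and}\qquad\prod_{i=0}^{j-1}\frac{(s-i)(W-t-i)}{(t-i)(W-s-i)}\le(s/t)^j .$$
- We have $\operatorname{Ent}(g^2)\le\kappa_t\langle g,-\mathsf Lg\rangle$ with $\kappa_t=6\log(eW/t)$. Indeed, Salez (2020, Theorem 5), extending Lee & Yau (1998), gives the constant $\frac4{\log2}\log(W/t)$.
- For a reversible generator, this inequality implies $\|e^{u\mathsf L/2}g\|_2\le\|g\|_r$ with $r=1+e^{-2u/\kappa_t}$ (Diaconis & Saloff-Coste, 1996, Theorem 3.5, and duality).

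Take $u=(t-s)/t$, so that $(s/t)^j\le e^{-uj}$. For $0\le g\le1$, these facts give

$$\|\mathsf Tg\|^2\le\|e^{u\mathsf L/2}g\|^2\le(\mathbb Eg)^{2/r}=(\mathbb Eg)^{1+\tanh(u/\kappa_t)} .$$

Put $\Lambda=\log(eW/H)$. We have $t\log(eW/t)\le H\Lambda$ for $t\le H$, and $\tanh x\ge x/2$ on $[0,1]$. Hence

$$\|\mathsf Tg\|^2\le(\mathbb Eg)^{1+(t-s)/(12H\Lambda)}.\tag{15}$$

**Upper bound.** The case $c=1$ is trivial. Let $\operatorname{cap}(A)\le c<1$ with $A$ nonempty, and put $m_t=p(Z_t\in A)\le c$.

For $s<t$, apply (15) on slice $t-1$ to $g=p(Z_t\in A|S_{t-1})$. The Markov property and Cauchy–Schwarz give

$$p(Z_s\in A,\ Z_t\in A)\le\sqrt{m_sm_t}\,e^{-\gamma(t-1-s)},\qquad\gamma=\frac{\log(1/c)}{24H\Lambda}.$$

The number of visits $N_A=\sum_t\mathbf 1\{Z_t\in A\}$ therefore satisfies

$$\mathbb EN_A^2\le\Big(1+\frac2{1-e^{-\gamma}}\Big)\mathbb EN_A\le(3+2/\gamma)\,\mathbb EN_A .$$

Since $c\ge p(N_A>0)\ge(\mathbb EN_A)^2/\mathbb EN_A^2$ and $\mathbb EN_A=H\mu(A)$,

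$$\mu(A)\le c\Big(\frac3H+\frac{48\Lambda}{\log(1/c)}\Big).$$

Every edge has probability at least $1/(H\binom WH)$, so $\log(1/c)\le2H\Lambda$. Also $\Lambda=1+w\le2.5w$. Thus $\mu(A)\le54c\Lambda/\log(1/c)\le135cw/\log(1/c)$. Together with $\mu(A)\le c$, this gives $\mu(A)(1+\log(1/c)/w)\le136c$. ∎
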